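\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rmax}{\rho_{\rm max}}

\title{\LARGE\bf Optimal Nonuniform Coverage of Trees\\ from Noisy Scalar Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ mobile agents on a tree-shaped network with $m$ vertices. They must minimize the largest distance from a point of the network to its nearest agent, where distance is weighted by an unknown bounded density that they can only sample with noise. Unlike on a line, they must also decide how to divide themselves among the branches. We show that a simple rule does this optimally. Taking turns, the agents estimate how badly the two regions they border are covered, and step toward the worse one. They exchange no messages and remember only the round number. Under standard decreasing stepsizes, coverage converges to the global optimum with probability one, provided the number of samples per step tends to infinity, however slowly. With polynomially many samples per step, the expected error after $t$ rounds is $O(n^2m\,t^{-1/5})$. The growth condition cannot be dropped: already for one agent on a three-edge star, every stochastic approximation protocol with continuous mean drift and a bounded number of samples per step fails on some instance.
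\end{abstract}

\section{Introduction}

A team of mobile sensors is most useful when it can place itself without supervision and without a survey of the terrain. Coverage control isolates this task. The agents must choose positions that minimize the longest time needed to reach a point of the domain from the nearest agent. In the nonuniform version \cite{LL}, travel time is the integral of a density field that represents the roughness of the terrain.

On a line, this problem is well understood. Leonard and Olshevsky \cite{LO} showed that nearest-neighbor rules approach the optimal positions in polynomial time. Davison, Leonard, Olshevsky and Schwemmer \cite{DLOS} did the same for an unknown field, using three noisy samples per agent at each step. Both arguments depend on two features of the line: the agents never change order, and integrating the density gives coordinates in which the problem is convex.

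We study the problem on trees, for two reasons. The first is that many domains that are guarded or monitored do branch. River systems, pipelines, tunnels and borders with access roads are examples.

The second is that a tree is the simplest domain that shows a central difficulty of general coverage control. The number of agents in each branch is a discrete, global decision, and no agent sees enough to make it. The standard rule of moving to the center of one's Voronoi cell \cite{CMKB,CB} has equilibria on trees that miss the optimum by a factor close to $n$ (Section \ref{sec:examples}). On general networks the optimum is NP-hard to compute \cite{MT}. Trees are thus a natural place to ask whether local motion can find a global optimum quickly.

We recall the closest earlier work. When the lengths are known, optimal coverage of a tree is the continuous $p$-center problem. It satisfies a min-max theorem of Shier \cite{Shier} and has polynomial centralized algorithms \cite{MT}. Related partition problems can be solved by centrally shifting cuts along a rooted tree \cite{PS}. Distributed methods on graphs, developed for related coverage objectives, reach local optima \cite{DCFB}, constant-factor approximations \cite{SAS,IBBMM}, or global optima in the long-run sense of stochastic stability \cite{YES}. To our knowledge, no earlier protocol without stored data or communication has been shown to approach optimal coverage of every tree in polynomial time, even when the density is known.

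Our main result gives such a protocol, and it needs only noisy samples. On a line it is essentially the protocol of \cite{DLOS}. In place of convexity, the proof uses a potential function on the tree, in terms of which the motion resembles an averaged nonexpansive iteration in the maximum norm. We also show that one feature of \cite{DLOS} is lost at the first junction: for protocols of that form, no fixed number of samples per step suffices.

Section \ref{sec:background} states the problem. Section \ref{sec:main} gives the protocol, the theorems and their proofs. Section \ref{sec:examples} closes with two examples and some open questions.

\section{Background and summary of results}\label{sec:background}

Let $\T$ be a finite tree with $m$ vertices, whose edges are intervals of total length one. Agents may stand anywhere on the edges. We write $d(a,b)$ for the length of the path between two points. The density is a measurable function $\rho:\T\to[1,\rmax]$, and $d_\rho(a,b)$ is its integral along that path. No smoothness is assumed. For a configuration $x=(x_1,\ldots,x_n)\in\T^n$, put
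\[
\phi_x(y)=\min_i d_\rho(y,x_i),\qquad \Phi(x)=\max_{y\in\T}\phi_x(y),\qquad \Phi^*=\min_x\Phi(x).
\]
The minimizer is usually not unique, so our aim is to drive $\Phi$ to $\Phi^*$.

A configuration is \emph{regular} if its points are distinct and none is a vertex. Any configuration can be made regular by an arbitrarily small displacement. Deleting the points of a regular configuration splits $\T$ into $n+1$ connected pieces, which we call \emph{gaps}. Each agent borders two gaps, and two agents are \emph{neighbors} if they border a common gap. The \emph{radius} of a gap $C$ is
\[
r(C)=\max_{y\in C}\phi_x(y),
\]
and a point attaining it is a \emph{worst point} of $C$. The nearest agent to a point of $C$ borders $C$, so $r(C)$ depends only on $C$ and on the density there.

Each agent sees the network as far as the next agent in every direction; that is, it sees its own two gaps. On a line this is the assumption of \cite{DLOS}. On a tree, a gap may contain many junctions. An agent can take samples $\widehat\rho(z)=\rho(z)+w$ at points $z$ of its gaps. The noises $w$ are independent, have mean zero and satisfy $|w|\le M$; their law may depend on $z$. The agents know $\rmax$ and the round number. They have no labels, no map and no common sense of direction, and they neither store nor exchange data.

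We will show that these agents can achieve $\Phi\to\Phi^*$ with probability one, at a rate polynomial in $n$ and $m$. The number of samples per step must grow, but for convergence any rate of growth will do. If a network with $c<n$ independent cycles is first cut into a tree, the same protocol does at least as well as the best placement of $n-c$ agents.

\section{Nonuniform tree coverage from noisy scalar measurements}\label{sec:main}

The idea of the protocol comes from the following inequalities, valid for every regular configuration:
\[
\min_C r(C)\le\Phi^*\le\max_C r(C)=\Phi(x).
\]
The first is the easy half of Shier's theorem \cite{Shier}. A path between worst points of two different gaps passes through an agent, so these $n+1$ points are pairwise at distance at least $2\min_C r(C)$. In any placement of $n$ agents, two of them share a nearest agent.

Thus a configuration whose gaps have equal radii is globally optimal, and this is a condition that the agents can test locally. We let each agent move toward the worst point of its larger gap, by an amount proportional to the difference of its two radii. When it passes a junction, whole branches are transferred from one gap to the other, and the neighbor relation changes. This is how agents migrate between branches. The motion is reminiscent of the $k$-server algorithm of Chrobak and Larmore \cite{CL}, in which all servers adjacent to a request move toward it.

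\subsection{A formal statement of the protocol}

The protocol has stepsizes $\alpha(t)$ and positive integer sample sizes $k(t)$. We assume throughout that
\[
\tfrac12\ge\alpha(1)\ge\alpha(2)\ge\cdots>0 .
\]
Let $x^{(t)}$ be the configuration at the start of round $t$, with $x^{(1)}$ regular. In each round every agent acts once. The agents act one at a time, in any order, which may depend on the past. (Agents that are not neighbors may equivalently act together.) An agent acts as follows.

\begin{enumerate}
\item It splits its two gaps at the vertices into intervals. On each interval it samples $\rho$ at $k(t)$ independent uniform points, averages the samples and clips the average to $[1,\rmax]$. It treats the result as a constant density on that interval.
\item Using this density, it computes the radii $\widehat r\le\widehat r\,'$ of its two gaps, and a worst point $\widehat y$ of the gap with the larger radius. Ties are broken arbitrarily.
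\item It moves toward $\widehat y$ by the length
\begin{equation}\label{eq:step}
\frac{\alpha(t)}{\rmax}\,(\widehat r\,'-\widehat r).
\end{equation}
If it would stop on a vertex, it multiplies this length by a factor in $[1-\alpha(t),1)$ that avoids the vertices.
\end{enumerate}

We call this the \emph{gap equalization protocol}. On a line, the radius of an interior gap is half its $\rho$-length, and the radius of an end gap is its whole $\rho$-length. So with $k(t)=1$, Eq.~(\ref{eq:step}) is the update of \cite{DLOS}, apart from the clipping and a scalar gain.

\subsection{Main results}

\begin{thm}\label{thm:main}
Run the gap equalization protocol on any tree, from any regular configuration.
\begin{enumerate}
\item[(a)] If $\sum_t\alpha(t)=\infty$, $\sum_t\alpha(t)^2<\infty$ and $k(t)\to\infty$, then $\Phi(x^{(t)})\to\Phi^*$ with probability one.
\item[(b)] If $\alpha(t)=\frac12t^{-3/5}$ and $k(t)\ge\alpha(t)^{-2}$, then for all $t\ge2$,
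\[
E\big[\Phi(x^{(t)})-\Phi^*\big]\le\frac{120\,n^2m\,(\rmax+M)}{t^{1/5}}.
\]
\item[(c)] Let $0<\delta\le1$. With constant parameters $\alpha\le\delta^3/(2000\,nm)$ and $k\ge\alpha^{-2}$, we have $E[\Phi(x^{(t)})-\Phi^*]\le\delta n(\rmax+M)$ for all $t>\lceil 8/(\alpha\delta^2)\rceil$.
\end{enumerate}
\end{thm}

In parts (a) and (b) the agents need no information about $n$ or $m$. In part (c) they do not need the round number, so the protocol recovers by itself after a change in the field.

Part (a) asks that $k(t)$ tend to infinity, whereas three samples per step suffice on a line. This is not a defect of our particular rule. For a single agent, define a \emph{bounded-sample protocol} as follows. At each step the agent takes at most $k$ samples, at points that it may choose adaptively and at random, and computes a number $H$ from them. It then moves by $\alpha(t)H$ along its edge, continuing in any way if it meets a vertex. The rule producing $H$ may depend on the position but not on $t$. We require $H$ to be uniformly bounded, with a mean that is continuous in the position inside each edge. This is the usual form of a stochastic approximation scheme, and it is the form used in \cite{DLOS}.

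\begin{thm}\label{thm:lower}
Let $\T$ be the star with three equal edges, and let $n=1$, $\rmax=3$ and $M=1$. For every bounded-sample protocol there are a density, a noise law and a starting point with the following property. For every stepsize with $\sum_t\alpha(t)^2$ sufficiently small, $\inf_t\Phi(x^{(t)})>\Phi^*$ with probability at least $1/2$.
\end{thm}

Finally, consider a connected network with $c$ independent cycles, where $d_\rho$ is the shortest-path distance. Cutting $c$ suitable edges at interior points turns it into a tree, with two new leaves at each cut. Choosing the cuts requires the map of the network but no knowledge of $\rho$.

\begin{cor}\label{cor:cycles}
Suppose that $n>c$ agents run the protocol on such a tree, with parameters as in Theorem \ref{thm:main}(a). Let $\Phi^*_{n-c}$ be the optimal coverage of the uncut network by $n-c$ agents. Then coverage of the uncut network satisfies $\limsup_t\Phi(x^{(t)})\le\Phi^*_{n-c}$ with probability one.
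\end{cor}

\subsection{Proofs}

We first check that the protocol is well defined. Within a round we write $\alpha=\alpha(t)$ and $\tau=\alpha/\rmax$.

\begin{prop}\label{prop:regular}
Every move has length at most $\alpha$ and leaves the configuration regular.
\end{prop}

\begin{proof}
The estimated density is at most $\rmax$, so $\widehat r\,'\le\rmax\,d(x_i,\widehat y)$. The move therefore has length at most $\alpha\,d(x_i,\widehat y)\le\alpha$. It covers at most half of the path to $\widehat y$, and that path contains no other agent. It avoids stopping on a vertex by construction.
\end{proof}

The proof of Theorem \ref{thm:main} has three parts. Lemma \ref{lem:potential} attaches a potential to each configuration and uses it to compare the distance functions of any two configurations. Lemmas \ref{lem:move}--\ref{lem:round} show that one round changes the potential by roughly $\tau\phi_x$, with errors that are small on average. Lemma \ref{lem:window} turns this into a rate of convergence.

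A \emph{potential} of a configuration $x$ of $n$ agents is a function of the form
\[
v(y)=\text{constant}-\frac12\sum_{i=1}^n d(y,x_i),\qquad y\in\T .
\]
It uses the unweighted distance $d$. Such functions, and the maximum principle below, are familiar from the theory of chip-firing on graphs \cite{BS}. Maxima of functions are always taken over $\T$.

\begin{lem}\label{lem:potential}
Let $v$ and $z$ be potentials of configurations $x$ and $x'$.
\begin{enumerate}
\item[(a)] If $x$ is regular, then $v-z$ equals its maximum on the whole of some gap of $x$.
\item[(b)] At every point of $\T$,
\[
\Big(v+\frac{\phi_x}{\rmax}\Big)-\Big(z+\frac{\phi_{x'}}{\rmax}\Big)\le\max(v-z).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $h=v-z$ is continuous and has finitely many linear pieces. Its slope in a direction leaving $y$ is the number of agents of $x$ lying in that direction, minus the corresponding number for $x'$. Hence its slopes are integers of absolute value at most $n$, and
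\begin{equation}\label{eq:slopes}
\text{sum of the slopes of $h$ leaving $y$}=\#\{i:x_i'=y\}-\#\{i:x_i=y\}.
\end{equation}

(a) At a maximizer, all outgoing slopes are nonpositive. If the maximizer holds an agent of $x$, there are two slopes and their sum is at least $-1$, so one of them is zero. Thus some maximizer lies in a gap. At any maximizer in a gap, Eq.~(\ref{eq:slopes}) forces all slopes to vanish. The set of maximizers is therefore both open and closed in that gap.

(b) Walk from $y$ toward a nearest agent of $x'$. Stop at the first point $y'$ that holds an agent of either configuration or has a nonzero outgoing slope. Then $h(y')=h(y)$ and $d_\rho(y,y')\le\phi_{x'}(y)$.

If $y'$ holds no agent of $x$, then by Eq.~(\ref{eq:slopes}) some slope leaving $y'$ is at least $1$. Follow it to the end of its linear piece. There the backward slope is at most $-1$. So either that point holds an agent of $x$, or Eq.~(\ref{eq:slopes}) gives another slope of at least $1$, and we continue. Since $h$ strictly increases, the walk ends, and it ends at an agent of $x$. Its length from $y'$ is at most $\max h-h(y)$. In all cases,
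\[
\phi_x(y)\le\phi_{x'}(y)+\rmax\big(\max h-h(y)\big),
\]
which is the claim.
\end{proof}

We next examine a single move. Suppose an agent moves a length $\sigma$ away from a gap $C$ and into a gap $C'$, whose true radii are $r$ and $r'$. Let $\widetilde r$ and $\widetilde r\,'$ be the radii of the gaps behind and ahead of it after the move. Its measurement error is
\[
\eta=\sum_I\Big|\,\widehat\rho_I\,|I|-\int_I\rho\,\Big|,
\]
where $I$ ranges over the intervals of step 1 and $\widehat\rho_I$ is the clipped average. Define
\[
\gamma=\alpha\rmax+2\eta,\qquad
\chi=\begin{cases}\max(r'-r,0)&\text{if the agent passes a vertex,}\\0&\text{otherwise.}\end{cases}
\]
The quantity $\gamma$ is small when steps are short and samples are many. The quantity $\chi$ need not be small. It accounts for the jumps that occur at junctions.

\begin{lem}\label{lem:move}
Every move satisfies
\begin{gather}
r'-r\ge-\gamma,\qquad |\sigma-\tau(r'-r)|\le\tau\gamma,\label{eq:move1}\\
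|\widetilde r\,'-r'|\le\gamma,\qquad r-\gamma\le\widetilde r\le r+\chi+\gamma.\label{eq:move2}
\end{gather}
Moreover, the radius on either side of any other agent changes by at most $\chi+2\gamma$.
\end{lem}

\begin{proof}
Map each interval $I$ to itself by sending the point at a given fraction of its length to the point at the same fraction of its $\rho$-length. Call this map $g$. A path from $y$ to a bordering agent consists of whole intervals and a fraction of one more. So its estimated length is within $\eta$ of the true distance from $g(y)$ to that agent. Hence both estimated radii are within $\eta$ of the true ones. Shortening the step changes $\sigma/\tau$ by at most $\alpha\rmax$. This gives Eq.~(\ref{eq:move1}).

By Proposition \ref{prop:regular}, the move changes $\phi_x$ by at most $\alpha\rmax$ at every point. The new gap ahead is contained in $C'$. The new gap behind consists of $C$ and the part of $C'$ left behind, together with the old position. If no vertex is passed, that part is just the interval traveled. These facts give all of Eq.~(\ref{eq:move2}) except the lower bound on $\widetilde r\,'$.

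For that bound let $y=g(\widehat y)$, so that $\phi_x(y)\ge r'-2\eta$ before the move. Of the paths from the agent to $y$ and to $\widehat y$, one contains the other. If $y$ lies in the new gap ahead, then $\widetilde r\,'\ge r'-\gamma$. Otherwise the agent has traveled over $y$. Then $\phi_x(y)\le\alpha\rmax$, and $r'-\gamma\le0\le\widetilde r\,'$.

Finally, a radius next to another agent can change only from $r$ to $\widetilde r$, from $r'$ to $\widetilde r\,'$, or, if a vertex is passed, from $r'$ to $\widetilde r$. Eqs.~(\ref{eq:move1}) and (\ref{eq:move2}) bound each of these changes by $\chi+2\gamma$.
\end{proof}

Let $\Gamma_t$ and $X_t$ be the sums of $\gamma$ and of $\chi$ over the $n$ moves of round $t$. The next lemma shows that agents cannot keep crossing junctions at high speed.

\begin{lem}\label{lem:crossings}
For $1\le t_0<t$,
\[
\sum_{j=t_0}^{t-1}\alpha(j)X_j\le nm\rmax\,\alpha(t_0)+3m\sum_{j=t_0}^{t-1}\alpha(j)\Gamma_j .
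\]
\end{lem}

\begin{proof}
Let $m_C$ be the number of vertices in the gap $C$, and put
\[
\Psi=\sum_C(m-m_C)\,r(C).
\]
The weights are nonnegative and sum to $nm$, so $0\le\Psi\le nm\rmax$. Suppose that a move transfers $\ell$ vertices from $C'$ to $C$. Then $\ell\ge1$ exactly when the agent passes a vertex. The change in $\Psi$ is
\[
(m-m_C-\ell)(\widetilde r-r)+(m-m_{C'}+\ell)(\widetilde r\,'-r')+\ell\,(r'-r).
\]
All three coefficients lie in $[0,m]$. By Lemma \ref{lem:move}, the first two terms are each at least $-m\gamma$, and the third is at least $\chi-m\gamma$.

Summing over round $j$ gives $X_j\le\Psi_{j+1}-\Psi_j+3m\Gamma_j$, where $\Psi_j$ is the value at the start of that round. Multiply by $\alpha(j)$ and sum. Since the stepsizes are nonincreasing, summation by parts bounds $\sum_j\alpha(j)(\Psi_{j+1}-\Psi_j)$ by $nm\rmax\,\alpha(t_0)$.
\end{proof}

We can now describe a whole round. Up to a small error, it replaces a potential $v$ by the lowest potential lying above $v+\tau\phi_x$.

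\begin{lem}\label{lem:round}
Let $v$ be a potential of $x=x^{(t)}$, and let $e_t=3n\tau(X_t+\Gamma_t)$. There is a potential $v^+$ of $x^{(t+1)}$ such that
\begin{equation}\label{eq:below}
v^+\ge v+\tau\phi_x-e_t
\end{equation}
and such that, for every potential $z$ of every configuration,
\begin{equation}\label{eq:above}
\max(v^+-z)\le\max(v+\tau\phi_x-z)+e_t .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a nearby motion that passes no vertex.} Orient the edges arbitrarily. Let $s_i$ be the radius on the positive side of agent $i$ minus the radius on its negative side, at the start of the round. Let $\sigma_i$ be the length of its move, signed by its initial direction. Applying the last assertion of Lemma \ref{lem:move} to the earlier moves of the round, and Eq.~(\ref{eq:move1}) to the move of agent $i$, gives
\begin{equation}\label{eq:sigma}
|\sigma_i-\tau s_i|\le2\tau(X_t+2\Gamma_t).
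\end{equation}

Set $\bar\sigma_i=\min(|\sigma_i|,\tau|s_i|)$ if $\sigma_is_i>0$ and agent $i$ passes no vertex. Set $\bar\sigma_i=0$ otherwise. Let $\bar x$ be obtained from $x$ by moving each agent a length $\bar\sigma_i$ into its larger gap, and put
\[
e'=\frac12\sum_i\big(\tau|s_i|-\bar\sigma_i\big),\qquad e''=\frac12\sum_i d\big(\bar x_i,x_i^{(t+1)}\big).
\]
An agent that passes no vertex contributes $\frac12|\sigma_i-\tau s_i|$ to $e'+e''$. One that passes a vertex contributes at most $|\sigma_i|$ more, and for that move $|\sigma_i|\le\tau(\chi+\gamma)$. So Eq.~(\ref{eq:sigma}) gives
\begin{equation}\label{eq:errors}
e'+e''\le n\tau(X_t+2\Gamma_t)+\tau(X_t+\Gamma_t)\le e_t .
\end{equation}

Fix a worst point $y_C$ in each gap $C$ of $x$. In passing from $x$ to $\bar x$, an agent that enters $C$ stays on its edge and travels at most $\tau r(C)\le\frac12d(x_i,y_C)$. If two agents enter $C$ along the same edge, then $y_C$ lies between them. Hence the open intervals traveled are disjoint and contain no $y_C$. The configuration $\bar x$ is regular, and each of its gaps contains one of the points $y_C$.

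\emph{Step 2: the change in potential.} For a gap $C$ of $x$, let $S(C)=\frac\tau2\sum_i\pm|s_i|$, with a plus sign when $C$ lies on the side of $x_i$ that contains the larger gap of agent $i$. If $C$ and $C'$ border the same agent, only that agent's term differs, and $S(C')-S(C)=\tau(r(C')-r(C))$. Since $\T$ is connected, there is a constant $b$ with $S(C)+b=\tau r(C)$ for all $C$. Define a potential of $\bar x$ by
\[
\bar v(y)=v(y)+b+\frac12\sum_i\big(d(y,x_i)-d(y,\bar x_i)\big).
\]

If $y\in C$ lies in no traveled interval, then $d(y,x_i)-d(y,\bar x_i)=\pm\bar\sigma_i$, with the same signs as in $S(C)$. Therefore
\begin{equation}\label{eq:rise}
|\bar v(y)-v(y)-\tau r(C)|\le e' .
\end{equation}
Suppose instead that $y$ lies in the interval traveled by agent $i$, and let $C$ be the gap behind that agent. The other agents contribute as they do for $C$, while agent $i$ contributes an additional $d(y,x_i)$. So
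\[
\bar v(y)-v(y)\ge\tau r(C)-e'+d(y,x_i)\ge\tau\phi_x(y)-e' ,
\]
because $\phi_x(y)\le\rmax\,d(y,x_i)$. By continuity, $\bar v\ge v+\tau\phi_x-e'$ everywhere.

\emph{Step 3: conclusion.} By Lemma \ref{lem:potential}(a) and Step 1, the function $\bar v-z$ attains its maximum at some $y_C$. There $r(C)=\phi_x(y_C)$, so Eq.~(\ref{eq:rise}) gives $\max(\bar v-z)\le\max(v+\tau\phi_x-z)+e'$. Finally, $x^{(t+1)}$ has a potential $v^+$ with $|v^+-\bar v|\le e''$ everywhere. The lemma follows from Eq.~(\ref{eq:errors}).
\end{proof}

For averaged iterations of a nonexpansive map, the residual decays like the inverse square root of the sum of the stepsizes. This is due to Baillon and Bruck \cite{BB} and to Cominetti, Soto and Vaisman \cite{CSV}; errors were treated in \cite{BCP}. Those theorems do not apply directly, since an average of potentials is not a potential. The next lemma shows that the random walk argument of \cite{CSV} needs only the two inequalities of Lemma \ref{lem:round}.

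\begin{lem}\label{lem:window}
Let $1\le t_0<t$, and put $A=\sum_{j=t_0}^{t-1}\alpha(j)$ and $e=\sum_{j=t_0}^{t-1}e_j$. Then
\[
\Phi(x^{(t)})-\Phi^*\le\rmax\big(n\sqrt{2/A}+3e\big).
\]
\end{lem}

\begin{proof}
Write $\alpha_j=\alpha(j)$. Choose a potential $V_{t_0}$ of $x^{(t_0)}$. Obtain $V_{j+1}$ from $V_j$ by applying Lemma \ref{lem:round} and then subtracting the constant $\alpha_j\Phi^*/\rmax$. Put $W_j=V_j+(\phi_{x^{(j)}}-\Phi^*)/\rmax$. For every potential $z$, Lemmas \ref{lem:round} and \ref{lem:potential}(b) give
\begin{align}
V_{j+1}&\ge(1-\alpha_j)V_j+\alpha_jW_j-e_j,\label{eq:km1}\\
\max(V_{j+1}-z)&\le(1-\alpha_j)\max(V_j-z)+\alpha_j\max(W_j-z)+e_j,\label{eq:km2}\\
\max(W_u-W_s)&\le\max(V_u-V_s).\label{eq:km3}
\end{align}

Let $z^*$ be the potential of an optimal configuration, normalized by $\max(V_{t_0}-z^*)=0$. The distance function of that configuration is at most $\Phi^*$, so Lemma \ref{lem:potential}(b) gives $\max(W_j-z^*)\le\max(V_j-z^*)$. By Eq.~(\ref{eq:km2}) and induction, $W_u\le z^*+e$ for $t_0\le u\le t$. Also $z^*-V_{t_0}\le n$, since this function vanishes somewhere, has slopes at most $n$, and $\T$ has length one. Hence
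\begin{equation}\label{eq:boundary}
\max(W_u-V_{t_0})\le n+e .
\end{equation}

For $t_0\le s\le u\le t$, define $p(s,u)=\max(W_u-V_s)$ and $q(s,u)=\max(V_u-V_s)$. We must bound $p(t,t)=(\Phi(x^{(t)})-\Phi^*)/\rmax$. Eqs.~(\ref{eq:km1}) and (\ref{eq:km3}) give the first of the following inequalities, and Eq.~(\ref{eq:km2}) with $z=V_s$ gives the second:
\begin{align*}
p(s,u)&\le(1-\alpha_{s-1})\,p(s-1,u)+\alpha_{s-1}\,q(s-1,u)+e_{s-1}&&(s>t_0),\\
q(s,u)&\le(1-\alpha_{u-1})\,q(s,u-1)+\alpha_{u-1}\,p(s,u-1)+e_{u-1}&&(u>s).
\end{align*}

We unroll them using auxiliary independent Bernoulli variables $\xi_j,\xi_j'$ with mean $\alpha_j$, for $t_0\le j<t$. Start at $p(t,t)$. From $p(s,u)$, go to $q(s-1,u)$ if $\xi_{s-1}=1$ and to $p(s-1,u)$ otherwise. From $q(s,u)$, go to $p(s,u-1)$ if $\xi'_{u-1}=1$ and to $q(s,u-1)$ otherwise. The path stops at some $q(s,s)$, which is zero, or at some $p(t_0,u)$, which is bounded by Eq.~(\ref{eq:boundary}). It collects each $e_j$ at most twice. If $P$ is the probability of the second ending, then
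\[
p(t,t)\le(n+e)P+2e\le nP+3e .
\]

The $\ell$-th switch from $p$ to $q$ occurs at the $\ell$-th largest index $j$ with $\xi_j=1$. The path then returns to $p$ exactly when at least $\ell$ of the variables $\xi'_j,\ldots,\xi'_{t-1}$ equal one. So $P$ is the probability that all the sums $S_j=\sum_{i=j}^{t-1}(\xi'_i-\xi_i)$ are nonnegative. Their increments are independent, symmetric and take values in $\{-1,0,1\}$. By the reflection principle, $P=\Pr(S_{t_0}\in\{0,1\})$.

For $|\theta|\le\pi$, the characteristic function of the $i$-th increment satisfies
\[
0\le1-4\alpha_i(1-\alpha_i)\sin^2(\theta/2)\le\exp(-2\alpha_i\theta^2/\pi^2).
\]
By Fourier inversion, each value of $S_{t_0}$ has probability at most $\frac1{2\pi}\int_{\mathbb R}\exp(-2A\theta^2/\pi^2)\,d\theta=\sqrt{\pi/(8A)}$. Thus $P\le\sqrt{2/A}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Lemmas \ref{lem:crossings} and \ref{lem:window} with the definition of $e_j$, and use $3m+1\le4m$. On every sample path,
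\begin{equation}\label{eq:master}
\Phi(x^{(t)})-\Phi^*\le n\rmax\sqrt{\frac2A}+9n^2m\rmax\,\alpha(t_0)+36\,nm\sum_{j=t_0}^{t-1}\alpha(j)\Gamma_j .
\end{equation}

A sample from an interval $I$ has mean $|I|^{-1}\int_I\rho$ and standard deviation at most $\rmax+M$. Clipping does not increase the error of the average, and the intervals used in one move have total length at most one. So the conditional mean of $\eta$ in round $j$ is at most $(\rmax+M)/\sqrt{k(j)}$. If $\mathcal F_j$ is the history before round $j$, then
\begin{equation}\label{eq:gamma}
0\le\Gamma_j\le3n\rmax,\qquad
E[\Gamma_j\mid\mathcal F_j]\le n(\rmax+M)\Big(\alpha(j)+\frac2{\sqrt{k(j)}}\Big).
\end{equation}

(a) Fix $L>0$. For large $t$, let $t_0$ be the largest index for which $A\ge L$. Then $A\le L+1$, and $t_0\to\infty$ as $t\to\infty$. The martingale $\sum_j\alpha(j)(\Gamma_j-E[\Gamma_j\mid\mathcal F_j])$ is bounded in $L^2$, so it converges with probability one. The conditional means tend to zero by Eq.~(\ref{eq:gamma}). Hence the last two terms of Eq.~(\ref{eq:master}) tend to zero, and
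\[
\limsup_t\Phi(x^{(t)})-\Phi^*\le n\rmax\sqrt{2/L}.
\]
Now let $L\to\infty$.

When $k(j)\ge\alpha(j)^{-2}$, Eqs.~(\ref{eq:master}) and (\ref{eq:gamma}) give
\begin{equation}\label{eq:mean}
E\big[\Phi(x^{(t)})-\Phi^*\big]\le n(\rmax+M)\Big(\sqrt{2/A}+nm\,\alpha(t_0)\,(9+108A)\Big).
\end{equation}

(b) Take $t_0=\lfloor t/2\rfloor$. Then $\alpha(t_0)\le t^{-3/5}$ and $t^{2/5}/4\le A\le t^{2/5}$. The last factor in Eq.~(\ref{eq:mean}) is at most $120\,nm\,t^{-1/5}$.

(c) Take $t_0=t-\lceil8/(\alpha\delta^2)\rceil$. Then $8/\delta^2\le A\le9/\delta^2$. The last factor in Eq.~(\ref{eq:mean}) is at most $\delta/2+981\,nm\alpha/\delta^2\le\delta$.
\end{proof}

The proof of Theorem \ref{thm:lower} rests on the fact that the sign of a polynomial cannot describe a quadrant. This obstruction goes back to Minsky and Papert \cite{MP}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let the density equal $3$ on the first edge and constants $a,b\in(1,2)$ on the other two. Samples on the first edge are exact. On the other edges they take the values $1$ and $2$, with the correct mean. Parametrize the first edge by $x\in[0,1]$, starting at the junction. The unique optimal position lies on this edge, at
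\[
x^*=\frac{3-\max(a,b)}6\in\Big(\frac16,\frac13\Big).
\]
Let $h(x;a,b)$ be the mean of $H$ at $x$, taken positive in the direction of increasing $x$. Once the agent's internal randomness is fixed, its rule is a decision tree of depth at most $k$ whose branching probabilities are affine in $a$ or $b$. So for each $x$, the function $h(x;\cdot,\cdot)$ is a polynomial of degree at most $k$.

We claim that, for some $a$ and $b$, there is a nondegenerate closed interval in $(1/6,1/3)$ that avoids $x^*$ and on which $h$ never points toward $x^*$. If $h$ points strictly away from $x^*$ at some $x\ne x^*$ in this range, the claim follows by continuity.

Otherwise, fix $x\in(1/6,1/3)$ and put $u=3-6x$. On $(1,2)^2$ we then have $h\ge0$ when $\max(a,b)<u$, and $h\le0$ when $\max(a,b)>u$. Suppose this polynomial is not zero. Write it as $(a-u)^jg(a,b)$, where $g(u,\cdot)$ is not identically zero. Taking $b<u$ with $g(u,b)\ne0$ shows that $j$ is odd. But then $h$ also changes sign across $a=u$ for any $b>u$ with $g(u,b)\ne0$, which is impossible. Thus $h$ vanishes for all $x\in(1/6,1/3)$, and the claim holds again.

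Let the interval be $[x_0,x_0+\delta]$, and suppose it lies to the left of $x^*$; the other case is symmetric. Start the agent at $x_0$. Let $G(x)=\max(x-x_0,0)^2$ on the first edge and $G=0$ on the others. Until the agent first reaches or passes $x_0+\delta$, the drift is nonpositive wherever $G>0$. For small stepsizes, each step therefore increases $G$ by at most $B\alpha(t)^2$ in conditional mean, where $B$ depends only on the bound on $H$. So the probability of ever reaching $x_0+\delta$ is at most $B\delta^{-2}\sum_t\alpha(t)^2$, which is at most $1/2$ when the sum is small. On the complementary event the agent stays away from $x^*$, and $\Phi$ stays away from $\Phi^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cycles}]
Cutting does not shorten distances. By Theorem \ref{thm:main}, it suffices to cover the tree within $\Phi^*_{n-c}$ using $n$ agents.

Take an optimal placement of $n-c$ agents in the network, with distance function $\phi$. We add one agent at each cut point $p$. If an agent already stands at $p$, put one on each of the two new leaves. Otherwise, choose a shortest path from $p$ to an agent, and put the new agent on the leaf opposite to the side on which this path leaves $p$.

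Now follow a shortest path in the network from a point $y$, not a cut point, to its nearest original agent. If it meets no cut, it is a path in the tree. Otherwise let $p$ be the first cut that it meets. Near $p$ on the side of arrival we have $\phi>\phi(p)$, so no shortest path from $p$ leaves on that side. The leaf on that side therefore holds an agent. In both cases $y$ is within $\Phi^*_{n-c}$ of an agent in the tree. The new leaves are covered by continuity.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows why the protocol compares gaps instead of Voronoi cells. Take a star with $\rho\equiv1$, two legs of length $L$ and a third of length $\ell<L$. Put one agent at the junction, and the others on the short leg at distances $2j\ell/(2n-1)$ from it, for $j=1,\ldots,n-1$. Every agent is at the center of its Voronoi cell. Yet $\Phi=L$, while $\Phi^*\le L/n+\ell$, so the ratio approaches $n$ as $\ell/L\to0$. After an arbitrarily small displacement off the junction, Theorem \ref{thm:main} applies, and gap equalization draws the surplus agents out of the short leg.

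The second example shows that a single cycle can create a barrier. Join two junctions by edges of $\rho$-lengths $2$ and $4$, in suitable units, and attach to each junction a leaf edge of $\rho$-length $2$. One agent achieves $\Phi^*=3$ at the middle of the short connecting edge. At the middle of the long one it has $\Phi=4$, and every path from there to the optimum passes through $\Phi=5$. So on networks with cycles, a continuous motion that never worsens coverage need not be able to reach the optimum.

We do not expect the exponent $1/5$ in Theorem \ref{thm:main} to be sharp, and on a line the protocol of \cite{DLOS} has a faster guarantee with fewer samples. The true rate on trees is open. We also do not know whether neighbors may move simultaneously, or whether the guarantee of Corollary \ref{cor:cycles} holds when the agents equalize gaps on the network itself, without cuts.

\end{document}
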